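\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\soft}{soft}

\begin{document}

\title{Minimax Recovery of Weak Dynamic Factors in Gaussian Time Series with Many Explanatory Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
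\maketitle

\begin{abstract}
This article studies how accurately the latent factors of a high-dimensional time series can be recovered when the series also depends on many observed regressors. Each of $p$ responses, observed $T$ times, depends on its own unknown set of at most $s$ out of $m$ regressors. The errors contain weak dynamic factors of strength $p^{1-\delta_1}$, $0<\delta_1<1$, and a white noise with a fixed number of eigenvalues of order $p^{1-\delta_2}$. We take the regressors, factors and noise to be independent Gaussian processes satisfying regularity conditions, and assume that $m,T\le p$ and $p^{\max(\delta_1,\delta_2)/2}(s+\log^2p)\log p\le\sqrt T$. We prove that the minimax rate of the average squared error for the common component is then
\[
\frac1T\left[1+\min\left\{\frac{m}{p^{\delta_1}},\ \frac{s}{p^{\delta_1/2}\sqrt{\log p}}\right\}\right],
\]
with no logarithmic gap between the upper and lower bounds. The second term replaces the term $ms\log(pm)/T$ of Gao and Tsay (2024), and it determines when the factors can be recovered as well as with known regression coefficients. We also show that, with the usual theoretical penalty, every method that uses only the Lasso residuals has worst-case error at least of order $s\log p/T$.
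\end{abstract}

\noindent{\sl Keywords}: Common Component, Empirical Null, Lasso, Minimax Lower Bound, Weak Factors

\section{Introduction}

Large panels in finance, economics and environmental studies often come with a long list of candidate predictors. Each series responds to a few of them, different series respond to different ones, and what is left still moves with some unobserved factors. Analysts commonly fit a sparse regression to every series and extract the factors from the residuals. The extracted factors are then interpreted or used in forecasting, so it matters how much they are distorted by the regression step, and how much of the distortion can be avoided.

Factor recovery without regressors has been studied at length. See \cite{bai2003} for strong factors, \cite{lam2011} and \cite{baing2023} for weak ones, \cite{gt2022} for white noise with diverging eigenvalues, and \cite{wouters2026} for recent work on denoising. \cite{chang2015} add regressors and show that, when their number is fixed, estimating the coefficients does not affect the rates. \cite{fan2023} give upper bounds for principal components of first-stage residuals in terms of the first-stage error. \cite{bing2022} treat hidden variables in multivariate regressions whose responses share a small set of relevant regressors.

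The closest work is \cite{gt2024}, which combines equation-specific sparsity, weak factors and diverging noise in one model. Suppose that there are $p$ series, $T$ observations and $m$ regressors, at most $s$ of which enter each equation, and that the factors have strength $p^{1-\delta_1}$. Under the condition $p^{\delta_1/2}s\log(pm)=o(\sqrt T)$, their Theorem 2 gives rates for the loading space that involve neither $m$ nor $s$. The factors themselves behave differently. Their Theorem 3 bounds the squared error per series of the common component by a sum that includes
\begin{equation}\label{gt}
ms\log(pm)/T .
\end{equation}
They attribute this term to the regression step, but do not ask whether it is necessary. We know of no lower bound that addresses this question.

The aim of this paper is to find the term that should stand in place of (\ref{gt}). We work in a Gaussian version of the model with independent regressors, factors and noise, with $0<\delta_1<1$ and $m,T\le p$, and under a sparsity condition of the same form as theirs (Assumptions \ref{a1}--\ref{a4} below). The minimax rate of the average squared error turns out to be
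\begin{equation}\label{psi}
\psi=\frac1T\left[1+\min\left\{\frac{m}{p^{\delta_1}},\ \frac{s}{p^{\delta_1/2}\sqrt{\log p}}\right\}\right].
\end{equation}
The rate has a simple interpretation. The variance of the common component per series is of order $p^{-\delta_1}$. The second term is therefore the error made by regressing the factors on
\[
\min\{m,\ sp^{\delta_1/2}/\sqrt{\log p}\}
\]
irrelevant variables, a number that can exceed $s$ by a power of $p$. A chance correlation between a regressor and a weak factor moves all $p$ estimated coefficients of that regressor by a small amount. True coefficients in a fraction of order $p^{-\delta_1/2}\sqrt{\log p}$ of the equations can imitate this movement. Since the supports differ across equations, the imitation can be repeated for many regressors.

The paper makes three contributions. First, we prove the lower bound. Its second term persists even if the loadings and the distributions of the regressors and errors are known, so it is not caused by the estimation of the loading space. Second, we construct an estimator that attains (\ref{psi}) using only convex programs and matrix decompositions. Third, we show that the error of any method based only on the Lasso residuals, with the usual theoretical penalty, is at least of order $s\log p/T$ in the worst case. The regressors must be used again after the factors have been extracted.

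Several of our tools come from multiple testing. For one regressor and known equal loadings, the problem resembles the estimation of an empirical null distribution \citep{efron2004}. Fourier estimators and lower bounds for that problem are due to \cite{jincai2007} and \cite{caijin2010}, and \cite{jin2008} uses a cosine statistic to count nonzero means. \cite{kg2024} find that a contamination fraction $\epsilon$ limits the accuracy of the null location to $\epsilon$ divided by the square root of a logarithm, which is the origin of the logarithm in (\ref{psi}). The link between sparse means, a common factor and robust estimation appears in \cite{wang2017} and \cite{kg2023}. What is new here is the rate (\ref{psi}), which results from sharing one sparsity budget per equation among many regressors, and its attainment with unknown loadings, unknown covariance matrices, diverging noise and possibly $m>T$.

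Section \ref{sec2} describes the model and the estimator, Section \ref{sec3} states the results, and Section \ref{sec4} concludes. The proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms. The $k$th largest singular value is $\sigma_k(\cdot)$, $e_i$ is a coordinate vector, $\one$ is the $p$-vector of ones, and $\TV$ is the total variation distance. Soft thresholding is $\soft_\nu(x)=\mathrm{sign}(x)(|x|-\nu)_+$. Throughout, $\ell=\log p$.

\section{Models and Methodology}\label{sec2}

\subsection{Setting}

We observe $y_t\in\R^p$ and $z_t\in\R^m$ for $1\le t\le T$. The model of \cite{gt2024} is
\begin{equation}\label{model}
y_t=Bz_t+\eta_t,\qquad \eta_t=L_1f_t+L_2\ve_t ,
\end{equation}
where $f_t\in\R^r$ is serially dependent, $\ve_t\in\R^{p-r}$ is white noise, and $L=[L_1,L_2]$ is nonsingular. Each row $b_i'$ of $B$ has at most $s$ nonzero entries; our $s$ is their $s^*$. We split
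\[
L_2\ve_t=L_{21}\ve_{1t}+L_{22}\ve_{2t},
\]
where the $K$ columns of $L_{21}$ carry the diverging part of the noise. The singular values of $L_1$ and $L_{21}$ are of order $a_1=p^{(1-\delta_1)/2}$ and $a_2=p^{(1-\delta_2)/2}$, respectively. Put
\[
q=r+K,\qquad \Lambda=[L_1,L_{21}],\qquad g_t=(f_t',\ve_{1t}')'.
\]

The target is the common component $\chi_t=L_1f_t$, which does not depend on how the factors are rotated. The loss is
\begin{equation}\label{loss}
\cL(\wh\chi)=\frac1{pT}\sum_{t=1}^T\|\wh\chi_t-\chi_t\|^2 .
\end{equation}
This is the square of the RMSE in Section 4 of \cite{gt2024}, and the time average of the squared error in their Theorem 3.

\subsection{Estimation}

The estimator uses $s$, $\delta_1$ and the regularity constant $\kappa$ of Section \ref{sec3}. It does not use $r$, $K$ or $\delta_2$. Below, $C_0$ is a sufficiently large constant depending on $\kappa$. If any step is undefined, we set $\wh\chi_t=0$.

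Take three consecutive blocks of $n=\lfloor T/3\rfloor$ observations. On the first block, minimize
\[
n^{-1}\sum_{t=1}^n(y_{it}-b'z_t)^2+C_0\sqrt{\ell/n}\,\|b\|_1
\]
for each $i$, and keep the $s$ entries of largest absolute value. This gives the rows of $\wh B$ and the residuals $\wh\eta_t=y_t-\wh Bz_t$, $1\le t\le T$. Let $Z_k$ and $R_k$ be the matrices with rows $z_t'$ and $\wh\eta_t'$ for $t$ in block $k$, and write $\Delta=B-\wh B$.

\subsubsection{Separating the Factors from the Diverging Noise}

Let the columns of $\wh V$ be the right singular vectors of $R_1$ whose squared singular values exceed $ps\ell^2$, and let $P=\wh V\wh V'$. The principal components $x_t=\wh V'\wh\eta_t$ mix the factors with the diverging noise. As in the canonical analysis of \cite{boxtiao1977}, we separate them by their predictability. Put
\[
\wh\Phi=\Big(\sum_{t=2}^nx_tx_{t-1}'\Big)\Big(\sum_{t=1}^nx_tx_t'\Big)^{-1}.
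\]
Let $\Pi$ be the spectral projector of $\wh\Phi$ for its eigenvalues of modulus greater than $1/(2\kappa)$. It is real, and in general oblique. Define
\[
W=\wh V\Pi',\qquad \wh H=\wh VW'=\wh V\Pi\wh V'.
\]
We will see that $\wh H\eta_t$ is close to $\chi_t$. However, $\wh H\wh\eta_t$ also contains the term $\wh VW'\Delta z_t$, in which the Lasso errors of the $p$ equations can add up. The next step estimates this term.

\subsubsection{Removing the Regression Error from the Factors}

Fix a column $w$ of $W$. We estimate $\gamma=\sqrt n\,\Delta'w\in\R^m$ coordinate by coordinate. Following the debiasing method of \cite{zhang2014} and \cite{jm2014}, let $u_j\in\R^n$ be the vector of smallest Euclidean norm such that
\begin{equation}\label{uj}
\|n^{-1/2}Z_3'u_j-e_j\|_\infty\le C_0\sqrt{\ell/n},
\end{equation}
and let $h_j=R_3'u_j\in\R^p$. The linear statistic $w'h_j$ estimates $\gamma_j$ with an error of order $a_1$, which includes the chance correlation between regressor $j$ and the factors. We can afford this error for a limited number of regressors only.

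For the other regressors we use the cross-section. Define
\begin{gather*}
\wt h_j=(I-P)h_j,\qquad \cI=\{i:\|Pe_i\|\le\ell^2/\sqrt p\},\qquad
\wh v_i=\min\{\kappa^2,\ n^{-1}\|R_2(I-P)e_i\|^2\},\\
\tau=\min(\delta_1,1-\delta_1)/4,\qquad \omega=\sqrt{\tau\ell/\kappa^3},\qquad
c_{ij}=\exp(\omega^2\wh v_i\|u_j\|^2/2).
\end{gather*}
With $\wt h_{ij}$ the $i$th entry of $\wt h_j$, let
\begin{equation}\label{AQ}
A_j=\sum_{i\in\cI}w_i\Big\{\wt h_{ij}-\frac{c_{ij}}{\omega}\sin(\omega\wt h_{ij})\Big\},\qquad
Q_j=\sum_{i\in\cI}|w_i|\big\{1-c_{ij}\cos(\omega\wt h_{ij})\big\}.
\end{equation}
The function $x-\omega^{-1}\sin(\omega x)$ is flat at the origin and stays within $1/\omega$ of $x$. Thus $A_j$ ignores a small shift shared by many equations, and loses at most $1/\omega$ on each nonzero coefficient. The multipliers $c_{ij}$ undo the smoothing caused by Gaussian noise. The statistic $Q_j$ detects the regressors for which the accumulated loss may be large.

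If $m\le sp^{\delta_1/2}/\sqrt\ell$, let $\wh\cJ=\{1,\dots,m\}$. Otherwise let $\wh\cJ=\{j:Q_j>\omega a_1\}$. Set
\begin{equation}\label{gam}
\wt\gamma_j=\begin{cases}
w'h_j,& j\in\wh\cJ,\\
\text{the point of }[w'h_j-a_1\ell,\ w'h_j+a_1\ell]\text{ nearest to }\soft_{a_1/\ell}(A_j),& j\notin\wh\cJ .
\end{cases}
\end{equation}
Let $\wh\gamma$ be the Euclidean projection of $\wt\gamma$ on $\{x:\|x\|_1\le s\ell\sqrt p\}$. Collect the vectors $\wh\gamma$, one for each column of $W$, as the columns of $\wh\Gamma$. The proposed estimator is
\begin{equation}\label{est}
\wh\chi_t=\wh V\big(W'\wh\eta_t-n^{-1/2}\wh\Gamma'z_t\big),\qquad 1\le t\le T .
\end{equation}

\section{Theoretical Properties}\label{sec3}

Fix $r\ge1$, $K\ge0$, $\delta_1\in(0,1)$, $\delta_2\in[0,1)$ and $\kappa\ge K+4$. If $K=0$, put $\delta_2=\delta_1$. Limits are taken as $p\to\infty$, with $T$ and $1\le s\le m$ depending on $p$. Constants may depend on the fixed quantities. We normalize spectral densities so that white noise with identity covariance has density $I$.

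\begin{assumption}\label{a1}
The processes $\{z_t\}$, $\{f_t\}$ and $\{\ve_t\}$ are mutually independent, stationary and Gaussian with mean zero. The $\ve_t$ are independent $N(0,I_{p-r})$ vectors. The spectral densities of $z_t$ and $f_t$ have eigenvalues in $[\kappa^{-1},\kappa]$. The matrices $\Sigma_f(k)=\Cov(f_t,f_{t-k})$ satisfy $\Sigma_f(0)=I_r$, $\sigma_r(\Sigma_f(1))\ge\kappa^{-1}$ and $\sum_{k\ge1}k\|\Sigma_f(k)\|^2\le\kappa$.
\end{assumption}

\begin{assumption}\label{a2}
The $q$ singular values of $[L_1/a_1,\ L_{21}/a_2]$ lie in $[\kappa^{-1},\kappa]$. Moreover, $\|L_{22}\|\le\kappa$, and each row of $L$ has norm at most $\kappa$.
\end{assumption}

\begin{assumption}\label{a3}
Each row of $B$ has at most $s$ nonzero entries.
\end{assumption}

\begin{assumption}\label{a4}
$m\le p$, $T\le p$, and $p^{\max(\delta_1,\delta_2)/2}(s+\log^2p)\log p\le\sqrt T$.
\end{assumption}

Let $\cP$ be the class of models (\ref{model}) that satisfy Assumptions \ref{a1}--\ref{a3}. Assumption \ref{a1} is a Gaussian form of the case in \cite{gt2024} where the factors are independent of the noise. Such a restriction strengthens a lower bound, but it limits the scope of our upper bound. Assumption \ref{a2} plays the role of their Assumptions 4, 5 and 6(ii): it fixes the strengths and keeps the factor loadings at a positive angle from the diverging noise. We impose no sparsity on any covariance matrix or its inverse. If $s\ge\log^2p$ and $\delta_2\le\delta_1$, the last inequality in Assumption \ref{a4} follows for large $p$ from their condition $p^{\delta_1/2}s\log(pm)=o(\sqrt T)$. If $\delta_2>\delta_1$, we require the same of $\delta_2$.

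The first theorem is the lower bound. It does not need Assumption \ref{a4}. Recall $\psi$ from (\ref{psi}).

\begin{theorem}\label{t1}
Suppose that $T\ge p^{\delta_1}$, and let $\psi_*=\min(\psi,p^{-\delta_1})$. There is a constant $c>0$ such that
\[
\inf_{\wh\chi}\sup_{\cP}\Pr\{\cL(\wh\chi)\ge c\psi_*\}\to1,
\]
where the infimum is over all estimators based on $(y_t,z_t)_{t\le T}$. In addition, for any given time $t\le T$,
\[
\liminf_{p\to\infty}\ \inf_{\wh\chi_t}\sup_{\cP}\Pr\{p^{-1}\|\wh\chi_t-\chi_t\|^2\ge c\psi_*\}\ge1/2 .
\]
If $B$ is known, both statements hold with $1/T$ in place of $\psi_*$.
\end{theorem}

\begin{remark}
Under Assumption \ref{a4} we have $\psi_*=\psi$ for large $p$. Outside that range, Theorem \ref{t1} gives an impossibility result. If $m\ge T$ and $s\ge Tp^{-\delta_1/2}\sqrt{\log p}$, no estimator improves in order on $\wh\chi_t=0$. This can happen although $s\log(pm)/T\to0$, so that the Lasso is consistent in every equation.
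\end{remark}

The next theorem shows that the lower bound is attained.

\begin{theorem}\label{t2}
Let Assumption \ref{a4} hold, and let $\wh\chi$ be the estimator (\ref{est}). For every $\epsilon>0$ there is a constant $C$ such that
\[
\limsup_{p\to\infty}\ \sup_{\cP}\Pr\{\cL(\wh\chi)>C\psi\}\le\epsilon .
\]
Hence $\psi$ is the minimax rate, in probability, for the loss (\ref{loss}) over $\cP$.
\end{theorem}

\begin{remark}
(i) If $B$ is known, we may subtract $Bz_t$ and apply Theorem \ref{t2} with $s=1$, so the minimax rate is $1/T$. Under Assumption \ref{a4}, this rate is attainable with unknown $B$ if and only if
\[
\min\big\{mp^{-\delta_1},\ sp^{-\delta_1/2}(\log p)^{-1/2}\big\}=O(1).
\]
(ii) Within the range of Assumption \ref{a4}, the rate does not depend on $\delta_2$. It also stops depending on $m$ once $m\ge sp^{\delta_1/2}/\sqrt{\log p}$. In particular, there is no factor $\log m$ for selecting variables.

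\noindent(iii) The simpler choice $\wt\gamma_j=\soft_{a_1\ell}(w'h_j)$ in place of (\ref{gam}) gives the loss $O_p\{(1+sp^{-\delta_1/2}\log^{3/2}p)/T\}$. The statistics (\ref{AQ}) are needed only for the last two powers of the logarithm.
\end{remark}

We now turn to procedures that discard the regressors after the first step, as the projected principal component estimator of \cite{gt2024} does.

\begin{theorem}\label{t3}
Let Assumption \ref{a4} hold. There is a constant $C_1$ with the following property. Suppose that each $b_i$ is estimated by minimizing $T^{-1}\sum_{t\le T}(y_{it}-b'z_t)^2+\lambda_i\|b\|_1$ with $\lambda_i\ge C_1\sqrt{\log p/T}$, with or without a least-squares refit on the selected variables. Then every estimator $\wh\chi$ computed from the residuals alone satisfies
\[
\liminf_{p\to\infty}\ \sup_{\cP}\Pr\Big\{\cL(\wh\chi)\ge\frac{s\log p}{5T}\Big\}\ge\frac12 .
\]
\end{theorem}

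\begin{remark}
The proof of Theorem 1 in \cite{gt2024} uses a penalty of this size. For a comparison of the rates, take $T=p$, $\delta_1=\delta_2=0.2$, $s\asymp p^{0.3}$ and $m\asymp p^{0.5}$. The term (\ref{gt}) is of order $p^{-0.2}\log p$, and the methods in Theorem \ref{t3} cannot improve on $p^{-0.7}\log p$. The minimax rate is $p^{-0.8}/\sqrt{\log p}$, whereas the rate with known $B$ is $p^{-1}$.
\end{remark}

\section{Concluding Remarks}\label{sec4}

Under Assumptions \ref{a1}--\ref{a4}, we have determined up to constants the cost of unknown sparse regression coefficients in recovering weak dynamic factors. The cost is much smaller than the earlier bound, but it can still exceed the error with known coefficients by a power of $p$.

The results are asymptotic. The tuning in Section \ref{sec2} was chosen for the proofs, and we have not studied it numerically. Our upper bound does not cover non-Gaussian data, factors correlated with past noise, strong factors ($\delta_1=0$), or the error at a single time point. Whether Theorem \ref{t1} remains sharp outside Assumption \ref{a4} is also left open.

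\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The letters $c$ and $C$ denote positive constants that may differ between occurrences, and $p$ is taken to be large. We use three standard Gaussian inequalities.
\begin{itemize}
\item[(G1)] If $x,y\in\R^n$ are jointly Gaussian with mean zero and covariance matrices of bounded norm, then $|x'y-\E x'y|\le C(\sqrt{nu}+u)$ with probability at least $1-2e^{-u}$. This follows from the Hanson--Wright inequality \citep{rv2013}.
\item[(G2)] A $1$-Lipschitz function of a standard Gaussian vector is within $\sqrt{2u}$ of its mean with probability at least $1-2e^{-u}$ \citep[Theorem 2.26]{wain2019}.
\item[(G3)] The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, are within $\sqrt{n_2}+u$ of $\sqrt{n_1}$ with probability at least $1-2e^{-u^2/2}$ \citep[Theorem 6.1]{wain2019}.
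\end{itemize}

We begin with two lemmas for the lower bound. The first is a version of the Fourier constructions of \cite{caijin2010} and \cite{kg2024}, and the second is a form of Assouad's lemma.

\begin{lemma}\label{l1}
There is an absolute constant $C_*$ such that, for every $0<\mu\le1$, some random variable $\xi$ satisfies
\[
\E\xi=0,\qquad \E\xi^2\le C_*,\qquad \Pr(\xi\ne-\mu)\le C_*\mu\sqrt\ell,\qquad
\TV(\xi+\zeta,\,-\xi+\zeta)\le C_*p^{-2},
\]
where $\zeta\sim N(0,1)$ is independent of $\xi$.
\end{lemma}

\noindent{\bf Proof.} Fix a real even Schwartz function $k_0$ whose Fourier transform equals one on $[-1,1]$. Let $\omega_0=\sqrt{8\ell}$ and $k_1(x)=\omega_0k_0(\omega_0x)$. The function $k(x)=k_1(x-\mu)-k_1(x+\mu)$ is odd, so its positive part satisfies $k_+(x)-k_+(-x)=k(x)$. Consequently,
\[
\alpha:=\int k_+=\frac12\int|k|\le\mu\omega_0\int\Big|\frac{dk_0}{dx}\Big|,\qquad
\int xk_+=\frac12\int xk=\mu,\qquad \int x^2k_+\le C .
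\]
Give $\xi$ an atom of mass $1/(1+\alpha)$ at $-\mu$ and the density $k_+/(1+\alpha)$ elsewhere. The first three claims follow.

Let $\varphi$ be the standard normal density and $d=k_1*\varphi-\varphi$. The densities of $\xi+\zeta$ and $-\xi+\zeta$ differ by $\{d(x-\mu)-d(x+\mu)\}/(1+\alpha)$. The Fourier transform of $d$ vanishes on $[-\omega_0,\omega_0]$, and both it and its derivative are bounded by $C(1+|t|)e^{-t^2/2}$. The Cauchy--Schwarz inequality and Plancherel's identity give
\[
\int|d|\le C\Big\{\int(1+x^2)d^2\Big\}^{1/2}\le Ce^{-\omega_0^2/4}=Cp^{-2}.\qquad\Box
\]

\begin{lemma}\label{l2}
Let $(\sigma_j,X_j)$, $1\le j\le N$, be independent pairs, where $\sigma_j$ is a uniform sign and the two conditional laws of $X_j$ are within $1/2$ in total variation. On an enlarged probability space there is a random set $\cB$, with $|\cB|\sim\mathrm{Bin}(N,1/2)$, such that the signs in $\cB$ are independent and uniform given $X$, $\cB$ and the other signs. Any randomized function $\wh\sigma\in\R^N$ of $X$ satisfies $\|\wh\sigma-\sigma\|^2\ge N/5$ with probability at least $1-e^{-cN}$.
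\end{lemma}

\noindent{\bf Proof.} The two conditional laws of $X_j$ share a mixture component of weight $1/2$. Put $j\in\cB$ when $X_j$ is drawn from that component. This proves the first claim. At least one of $\pm1$ is at distance one or more from $\wh\sigma_j$, so $\|\wh\sigma-\sigma\|^2$ stochastically dominates $\mathrm{Bin}(N,1/4)$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t1}.} Let $\rho=p^{-\delta_1/2}$. Let $O$ be the $p\times p$ discrete cosine matrix. It is orthogonal, its first column is $p^{-1/2}\one$, and its entries are at most $\sqrt{2/p}$ in absolute value. Define a \emph{reference model} by
\[
L=O\diag(a_1I_r,\ a_2I_K,\ I_{p-q}),
\]
with independent $z_t\sim N(0,I_m)$. The coordinates of $f_t$ are independent AR(1) processes with coefficient $1/2$ and variance one, so their spectral density lies in $[1/3,3]$. Assumptions \ref{a1} and \ref{a2} hold, and the first column of $L_1$ is $\rho\one$. We use two priors, each of which falls in $\cP$ with probability tending to one. It suffices to bound the probabilities in the theorem under these priors.

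\emph{Step 1: the term $1/T$.} Take $B=0$. Let $O_2$ consist of the last $p-q$ columns of $O$, and add $O_2\sigma/(4\sqrt T)$ to the first column of $L_1$, where $\sigma$ is a vector of independent uniform signs. The added vector has norm at most $a_1/4$, because $T\ge p^{\delta_1}$. By Hoeffding's inequality its entries are bounded by one with probability tending to one, and then the model belongs to $\cP$.

Condition on the factors. With probability tending to one, $T/2\le\sum_tf_{1t}^2\le2T$. The signs enter the data only through
\[
O_2'y_t=\sigma f_{1t}/(4\sqrt T)+\ve_{2t}.
\]
The coordinates of this series are independent. For each of them, the two conditional laws are within $1/(2\sqrt\pi)<1/2$ in total variation. Apply Lemma \ref{l2} to $\wh\sigma=4\sqrt T\sum_tf_{1t}O_2'\wh\chi_t/\sum_tf_{1t}^2$. Since $O_2'\chi_t=\sigma f_{1t}/(4\sqrt T)$,
\[
\cL(\wh\chi)\ge\frac{\sum_tf_{1t}^2}{16pT^2}\|\wh\sigma-\sigma\|^2\ge\frac cT
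\]
with probability tending to one. For a single time point, use $\wh\sigma=4\sqrt T\,O_2'\wh\chi_t/f_{1t}$ and $\Pr(|f_{1t}|\ge1/2)>0.6$. This proves the claims for known $B$.

\emph{Step 2: a prior on $B$.} Let $\mu=\rho/4$ and
\[
N=\big\lfloor\min\{m,\ T/16,\ s/(6C_*\mu\sqrt\ell)\}\big\rfloor .
\]
Then $\psi_*\le C(1+\rho^2N)/T$. If $N\le p^{\delta_1}$, Step 1 completes the proof. We therefore assume that $N>p^{\delta_1}$, which implies $s\ge cp^{\delta_1/2}$, and prove a bound of order $\rho^2N/T$.

Return to the reference model. Draw independent uniform signs $\sigma_j$ and independent copies $\xi_{ij}$ of the variable in Lemma \ref{l1}, and set
\[
\theta_{ij}=\sigma_j(\mu+\xi_{ij}),\qquad B_{ij}=\theta_{ij}/(2\sqrt T),\qquad i\le p,\ j\le N .
\]
The other columns of $B$ are zero. The number of nonzero entries in a row is binomial with mean at most $s/6$, so it exceeds $s$ with probability at most $2^{-s}$. Since $p2^{-s}\to0$, Assumption \ref{a3} holds with probability tending to one. The column means $\bar\theta_j=p^{-1}\sum_i\theta_{ij}$ satisfy
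\begin{equation}\label{bar}
\E\|\bar\theta-\mu\sigma\|^2\le C_*N/p=o(N\mu^2).
\end{equation}

\emph{Step 3: reduction to independent columns.} Let $Z$ be the $T\times N$ matrix of the first $N$ regressors. By (G3), its singular values lie in $[\sqrt T/2,2\sqrt T]$ with probability tending to one, and we work on this event. Put $\Omega=I+\rho^2\one\one'/4$. Given $B$, let $X$ be a $p\times N$ matrix, independent of the regressors, with independent columns $X_j\sim N(\theta_{\cdot j},\Omega)$.

Given $B$ and the regressors, the rows of $ZX'/(2\sqrt T)$ are jointly Gaussian with means $(Bz_t)'$. Their joint covariance is
\[
\frac{ZZ'}{4T}\otimes\Omega\ \preceq\ I_T\otimes\Omega\ \preceq\ \Cov\{(\eta_1',\dots,\eta_T')'\}.
\]
The last inequality holds because the spectral density of $\eta_t$ dominates $\Omega$ once $a_1^2\ge12$. We can thus generate the responses by adding independent Gaussian noise whose law does not involve $B$. Every estimator becomes a randomized function of $X$.

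Given $\sigma_j$, the entries of $X_j$ can be written as
\[
X_{ij}=(\sigma_j\xi_{ij}+\zeta_{ij})+(\sigma_j\mu+\rho\zeta_{0j}/2),
\]
with independent standard normal variables $\zeta_{0j},\dots,\zeta_{pj}$. By Lemma \ref{l1}, changing $\sigma_j$ moves the joint law of the $p$ first brackets by at most $C_*/p$ in total variation. It moves the law of the second bracket by at most $1/\sqrt{2\pi}$. The sum is less than $1/2$, so Lemma \ref{l2} applies.

\emph{Step 4: the loss.} Since $\one'L_2=0$, we have $p^{-1}\one'(y_t-\chi_t)=(Z\bar\theta)_t/(2\sqrt T)$. The observable quantities $\wh x_t=2\sqrt T\,p^{-1}\one'(y_t-\wh\chi_t)$ therefore satisfy
\begin{equation}\label{red}
p^{-1}\|\wh\chi_t-\chi_t\|^2\ge\{\wh x_t-(Z\bar\theta)_t\}^2/(4T).
\end{equation}
With $\wh\theta=(Z'Z)^{-1}Z'\wh x$, it follows that $\cL(\wh\chi)\ge\|\wh\theta-\bar\theta\|^2/(16T)$. Lemma \ref{l2}, applied to $\wh\theta/\mu$, and (\ref{bar}) give $\|\wh\theta-\bar\theta\|^2\ge N\mu^2/6$ with probability tending to one. This proves the first claim.

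For a single time point, (\ref{bar}) and the independence of $Z$ and $B$ give
\[
(Z\bar\theta)_t=\mu\sum_{j\le N}\sigma_jz_{jt}+o_p(\mu\sqrt N).
\]
Condition on $X$, $\cB$, the signs outside $\cB$, the regressors and the added noise. Then $\wh x_t$ is fixed. By the Berry--Esseen theorem, the conditional distribution function of $(N/2)^{-1/2}\sum_{j\in\cB}\sigma_jz_{jt}$ converges uniformly, in probability, to the standard normal one. A standard normal variable is at distance at least $1/2$ from any given number with probability greater than $0.6$. The second claim now follows from (\ref{red}). $\Box$

\medskip
In the rest of the Appendix, Assumption \ref{a4} is in force. Inequalities between random quantities hold with probability tending to one, simultaneously for all $i$ and $j$. These statements and all $O_p$ statements are uniform over $\cP$. Write $a_-=\min(a_1,a_2)$ and $a_+=\max(a_1,a_2)$. Assumption \ref{a4} gives
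\begin{equation}\label{gr}
\sqrt{p/n}\,(s\ell+\ell^3)\le2a_-,\qquad p^{\delta_1}\le n\le p .
\end{equation}
Let $G_k$ and $E_k$ have rows $g_t'$ and $(L_{22}\ve_{2t})'$ for $t$ in block $k$, so that
\[
R_k=G_k\Lambda'+Z_k\Delta'+E_k .
\]
By (G1) and (G3), $G_k'G_k/n=I_q+O_p(n^{-1/2})$ and $\|E_k\|\le C\sqrt p$. The same holds for the whole sample. The next lemma is standard; the argument for (\ref{re}) follows \cite{loh2012}.

\begin{lemma}\label{l3}
Let $\Sigma_z=\Cov(z_t)$. For each block, and likewise for the whole sample,
\begin{equation}\label{re}
\big|n^{-1}\|Z_kx\|^2-x'\Sigma_zx\big|\le\|x\|^2/(2\kappa)+C\ell\|x\|_1^2/n\qquad\text{for all }x\in\R^m .
\end{equation}
Each row $\Delta_i'$ of $\Delta$ has at most $2s$ nonzero entries, and
\[
\|\Delta_i\|_1\le Cs\sqrt{\ell/n},\qquad \|Z_k\Delta_i\|^2\le Cs\ell .
\]
\end{lemma}

\noindent{\bf Proof.} Let $d=\lfloor cn/\ell\rfloor$ with $c$ small. Apply (G1) on a $1/4$-net of the unit vectors supported on each set of at most $2d$ coordinates. A union bound shows that all principal submatrices of $Z_k'Z_k/n-\Sigma_z$ of order at most $2d$ have norm at most $1/(4\kappa)$. Split $x$ into pieces of $d$ coordinates in decreasing order of magnitude. The norms of the pieces sum to at most $\|x\|+\|x\|_1/\sqrt d$, which gives (\ref{re}).

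Let $\lambda=C_0\sqrt{\ell/n}$. By (G1), $\|n^{-1}\sum_{t\le n}z_t\eta_{it}\|_\infty\le\lambda/4$. If $x$ is the Lasso error and $S$ is the support of $b_i$, comparing objective values gives
\[
n^{-1}\|Z_1x\|^2\le\tfrac32\lambda\|x_S\|_1-\tfrac12\lambda\|x_{S^c}\|_1 .
\]
Thus $\|x\|_1\le4\sqrt s\|x\|$. As $s\ell/n\to0$, (\ref{re}) yields $\|x\|\le C\sqrt{s\ell/n}$. Keeping the $s$ largest entries at most doubles this error. The remaining claims follow from sparsity and (\ref{re}). $\Box$

\begin{lemma}\label{l4}
The matrix $\wh V$ has $q$ columns, $\|(I-P)\Lambda\|\le C\sqrt{p/n}$, $\|W\|\le C$ and $\|W'\Lambda\|\le Ca_1$. Moreover,
\[
\|\wh H\Lambda-[L_1,0]\|=O_p(\sqrt{p/n}).
\]
\end{lemma}

\noindent{\bf Proof.} We work on the first block and drop its subscript. Write $R=G\Lambda'+U$ with $U=E+Z\Delta'$. Let $J$ be the identity, the $n\times n$ lag matrix, or its transpose. By (G1), the entries of $G'JZ$ are at most $C\sqrt{n\ell}$ in absolute value. Lemma \ref{l3} and (\ref{gr}) give
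\begin{equation}\label{U}
\|U\|^2\le Cps\ell,\qquad \|G'JZ\Delta'\|\le Cs\ell\sqrt p\le C\sqrt n\,a_-,\qquad \|G'U\|\le C\sqrt{np}.
\end{equation}
Since $na_-^2\ge cps\ell^4$, we have $\sigma_{q+1}(R)^2\le Cps\ell$ and $\sigma_q(R)^2\ge cna_-^2$. Hence $\wh V$ has $q$ columns. Put $M=\Lambda'\wh V$. From $R\wh V=GM+U\wh V$ we obtain $\|M^{-1}\|\le C/a_-$.

Multiplying the identity $(I-P)R'R\wh V=0$ by $M^{-1}$ gives
\[
(I-P)\Lambda\,(G'G+G'U\wh VM^{-1})=-(I-P)(U'G+U'U\wh VM^{-1}).
\]
The last factor on the left is $n\{I+o_p(1)\}$. The right side has norm at most $C\sqrt{np}+Cps\ell/a_-\le C\sqrt{np}$. This proves the bound on $(I-P)\Lambda$.

Let $D=\diag(a_1I_r,a_2I_K)$, and let $P_0$ be the orthogonal projector on the range of $\Lambda$. We have $\|(I-P)\Lambda D^{-1}\|\le C\sqrt{p/n}/a_-=o(1)$. By Assumption \ref{a2}, the singular values of $M_0=D^{-1}M$ therefore lie in $[c,C]$. Also, since $P$ and $P_0$ have equal ranks,
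\[
\|(I-P_0)\wh V\|=\|(I-P)P_0\|\le C\sqrt{p/n}/a_- .
\]
By (G1), $\|G'JEP_0\|\le C\sqrt{n\ell}$. Thus $\|G'JE\wh V\|\le C\sqrt{n\ell}+Cp/a_-$, and (\ref{gr}) and (\ref{U}) imply
\begin{equation}\label{cross}
\|G'JU\wh V\|\le C\sqrt n\,a_- .
\end{equation}

Consider $\wt G=R\wh VM^{-1}=G+U\wh VM_0^{-1}D^{-1}$. By (\ref{U}) and (\ref{cross}),
\[
n^{-1}\wt G'J\wt G=n^{-1}\E(G'JG)+O_p(n^{-1/2})+D^{-1}\Xi D^{-1},\qquad \|\Xi\|\le Cps\ell/n .
\]
Partition these matrices according to $q=r+K$. The expectation is block diagonal, and the last term is $o(1)$. The off-diagonal blocks are of order
\[
n^{-1/2}+\frac{ps\ell}{na_-a_+}\le C\epsilon_n,\qquad\text{where }\epsilon_n=\frac{\sqrt{p/n}}{a_+}.
\]
Now $\wh\Phi=M'\wt\Phi(M')^{-1}$, where $\wt\Phi$ is computed from the rows of $\wt G$ as $\wh\Phi$ is from the $x_t$. It follows that
\[
\wt\Phi=\diag\{\Sigma_f(1)+o_p(1),\ o_p(1)\}+O_p(\epsilon_n).
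\]

On the circle $|\zeta|=1/(2\kappa)$, the resolvent of the block diagonal matrix is bounded, because $\sigma_r(\Sigma_f(1))\ge1/\kappa$. The eigenvalues of its first block lie outside the circle, and those of its second block lie inside. Integrating the resolvent identity around the circle shows that the spectral projector of $\wt\Phi$ for the outer eigenvalues is $\wt\Pi=\diag(I_r,0)+O_p(\epsilon_n)$. Therefore
\[
\Pi=M_0'D\wt\Pi D^{-1}(M_0')^{-1}
\]
is bounded, as $\epsilon_na_+/a_-\to0$. Finally,
\[
\wh H\Lambda=\wh V\Pi M'=P\Lambda\wt\Pi=[L_1,0]+O_p(\sqrt{p/n}).
\]
Since $\sqrt{p/n}=o(a_1)$, this also gives $\|W'\Lambda\|=\|\wh H\Lambda\|\le Ca_1$. $\Box$

\medskip
For the next two lemmas, fix a column $w$ of $W$. Let $\theta_j=\sqrt n\,\Delta e_j\in\R^p$, so that $\gamma_j=w'\theta_j$. Define
\[
S_j=\{i:\theta_{ij}\ne0\},\qquad k_j=\sum_{i\in S_j}|w_i|,\qquad
\beta_j=\sum_{i\notin\cI}|w_i\theta_{ij}|+\ell^{-2}\|P\theta_j\| .
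\]
We have $|w_i|\le C\|Pe_i\|$ and $\sum_i\|Pe_i\|^2=q$. Hence
\begin{equation}\label{w}
\|w\|_1\le C\sqrt p,\qquad \max_{i\in\cI}|w_i|\le C\ell^2/\sqrt p,\qquad \sum_{i\notin\cI}|w_i|\le C\sqrt p/\ell^2 .
\end{equation}
Lemma \ref{l3} and the inequality $\|P\theta_j\|\le\sum_i|\theta_{ij}|\,\|Pe_i\|$ then give
\begin{equation}\label{bud}
\sum_jk_j\le Cs\sqrt p,\qquad \|\gamma\|_1+\sum_j\|P\theta_j\|\le Cs\sqrt{p\ell},\qquad \sum_j\beta_j\le Cs\sqrt p\,\ell^{-3/2}.
\end{equation}
Call $j$ \emph{regular} if $|S_j|\le p\ell^{-8}$ and $\|P\theta_j\|\le\sqrt p\,\ell^{-5}$. By (\ref{bud}) and $\sum_j|S_j|\le2sp$, at most $Cs\ell^8$ indices are irregular.

\begin{lemma}\label{l5}
For every $j$, (\ref{uj}) is feasible, $\|u_j\|^2\le2\kappa$, and
\begin{equation}\label{lin}
|w'h_j-\gamma_j|\le Ca_1(1+\|G_3'u_j\|)\le a_1\ell .
\end{equation}
For every regular $j$,
\begin{align}
Q_j&\le2k_j+C\beta_j+a_1/\ell,\label{Qb}\\
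|A_j-\gamma_j|&\le\omega^{-1}\{2k_j(Q_j+a_1/\ell)\}^{1/2}+C\beta_j+a_1/\ell .\label{Ab}
\end{align}
\end{lemma}

\noindent{\bf Proof.} \emph{Step 1: the linear statistic.} By (G1), the vector $n^{-1/2}Z_3\Sigma_z^{-1}e_j$ satisfies (\ref{uj}) and has squared norm at most $2\kappa$. Since $u_j$ depends only on the regressors, $\|G_3'u_j\|\le C\sqrt\ell$. We can write
\[
h_j=\theta_j+(\Delta Z_3'u_j-\theta_j)+\Lambda G_3'u_j+E_3'u_j .
\]
By (\ref{uj}) and Lemma \ref{l3}, each entry of the second term is at most $Cs\ell/\sqrt n$ in absolute value. Its norm is thus at most $Ca_1$, by (\ref{gr}). The matrix $E_3$ is independent of $(w,u_j)$, so $|w'E_3'u_j|\le C\sqrt\ell$. Together with $\|w'\Lambda\|\le Ca_1$, this proves (\ref{lin}).

By Lemma \ref{l4}, the same decomposition yields
\begin{equation}\label{d}
\wt h_j=\mu_j+(I-P)E_3'u_j,\qquad \mu_j=\theta_j+d_j,\qquad \|d_j\|\le\|P\theta_j\|+Ca_1 .
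\end{equation}
Let $\mathcal F$ be generated by all the $z_t$ and $g_t$ together with $E_1$ and $E_2$. Given $\mathcal F$, the vector $\wt h_j$ is Gaussian with mean $\mu_j$ and a covariance matrix of bounded norm. Its $i$th variance is $v_i\|u_j\|^2$, where $v_i=\|L_{22}'(I-P)e_i\|^2\le\kappa^2$.

\emph{Step 2: the variances.} Given all the $z_t$ and $g_t$ and the matrix $E_1$, we have $R_2(I-P)e_i\sim N(\pi_i,v_iI_n)$, where
\[
\pi_i=(G_2\Lambda'+Z_2\Delta')(I-P)e_i,\qquad \sum_i\|\pi_i\|^2\le Cps\ell
\]
by Lemmas \ref{l3} and \ref{l4}. Normal and chi-square tail bounds give
\[
|\wh v_i-v_i|\le C\sqrt{\ell/n}+2\|\pi_i\|^2/n .
\]
The choice of $\omega$ ensures that $c_{ij}\le p^\tau$. Put $\epsilon_{ij}=\exp\{\omega^2(\wh v_i-v_i)\|u_j\|^2/2\}-1$. If $\|\pi_i\|^2/n\le\sqrt{\ell/n}$, the exponent is $O(\ell^{3/2}/\sqrt n)=o(1)$. Otherwise, use $|e^x-1|\le|x|\max(1,e^x)$. In both cases,
\[
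|\epsilon_{ij}|\le C\ell^{3/2}/\sqrt n+C\ell p^\tau\|\pi_i\|^2/n .
\]
By (\ref{w}), (\ref{gr}) and $\tau\le\delta_1/4$,
\begin{equation}\label{eps}
\sum_{i\in\cI}|w_i\epsilon_{ij}|\le C\ell^{3/2}\sqrt{\frac pn}+\frac{Cs\ell^4p^{\tau+1/2}}{n}
\le Ca_1\Big(\ell^{-3/2}+\frac{\ell^3p^\tau}{\sqrt n}\Big)=o(a_1/\ell).
\end{equation}

\emph{Step 3: concentration.} Define
\[
A_j^0=\sum_{i\in\cI}w_i\{\mu_{ij}-\omega^{-1}\sin(\omega\mu_{ij})\},\qquad
Q_j^0=\sum_{i\in\cI}|w_i|\{1-\cos(\omega\mu_{ij})\}.
\]
The Gaussian characteristic function gives
\[
\E\{c_{ij}\sin(\omega\wt h_{ij})\mid\mathcal F\}=(1+\epsilon_{ij})\sin(\omega\mu_{ij}),
\]
and likewise for the cosine. Both $A_j$ and $Q_j$ are $Cp^\tau$-Lipschitz functions of $\wt h_j$. By (G2), they are within $Cp^\tau\sqrt\ell$ of their conditional means. This is $o(a_1/\ell)$, because $\tau\le(1-\delta_1)/4$. With (\ref{eps}), we conclude that
\begin{equation}\label{conc}
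|A_j-A_j^0|+|Q_j-Q_j^0|\le a_1/(2\ell).
\end{equation}

\emph{Step 4: the bias.} Let $j$ be regular. Since $\delta_1>0$, (\ref{d}) gives $\|d_j\|\le C\sqrt p\,\ell^{-5}$. By (\ref{w}),
\begin{equation}\label{small}
\begin{split}
\sum_{i\in\cI\cap S_j}|w_id_{ij}|+\omega^2\sum_{i\in\cI}|w_i|d_{ij}^2
&\le\frac{C\ell^2}{\sqrt p}\big(|S_j|^{1/2}+\ell\|d_j\|\big)\|d_j\|\\
&\le C\ell^{-2}\|d_j\|\le C\beta_j+Ca_1\ell^{-2}.
\end{split}
\end{equation}
If $i\notin S_j$, then $\mu_{ij}=d_{ij}$. We bound $1-\cos x$ by $x^2$ for these $i$ and by $2$ for the others. Then (\ref{conc}) and (\ref{small}) give (\ref{Qb}). Next,
\[
A_j^0-\gamma_j=-\sum_{i\notin\cI}w_i\theta_{ij}+\sum_{i\in\cI}w_i\{d_{ij}-\omega^{-1}\sin(\omega\mu_{ij})\}.
\]
For $i\notin S_j$, the expression in braces is at most $\omega d_{ij}^2$ in absolute value. For the remaining sine terms, the Cauchy--Schwarz inequality and $\sin^2x\le2(1-\cos x)$ give
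\[
\sum_{i\in\cI\cap S_j}|w_i\sin(\omega\mu_{ij})|\le(2k_jQ_j^0)^{1/2}.
\]
Combining these bounds with (\ref{conc}) and (\ref{small}) proves (\ref{Ab}). $\Box$

\begin{lemma}\label{l6}
$\|\wh\gamma-\gamma\|^2=O_p\big(\min\{ma_1^2,\ sa_1\sqrt{p/\ell}\}\big)$.
\end{lemma}

\noindent{\bf Proof.} By (\ref{bud}), $\|\gamma\|_1\le s\ell\sqrt p$. The final projection cannot increase the error, so it suffices to treat $\wt\gamma$.

\emph{Step 1: indices in $\wh\cJ$.} Let $\mathcal H$ be generated by all the regressors, $G_1$ and $E_1$. Put $\bar G=\E(G_3\mid\mathcal H)=\E(G_3\mid G_1)$. The covariance matrix of $\mathrm{vec}(G_1)$ has eigenvalues at least $1/\kappa$. At most $k$ pairs of times, one in block 1 and one in block 3, are at distance $k$. Gaussian regression therefore gives
\[
\E\|\bar G\|_F^2\le\kappa r\sum_{k\ge1}k\|\Sigma_f(k)\|^2\le C,\qquad
\E(\|G_3'u_j\|^2\mid\mathcal H)\le\|u_j\|^2(\|\bar G\|_F^2+q\kappa).
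\]
By (\ref{lin}) and the conditional Markov inequality, any $\mathcal H$-measurable set $\cJ$ satisfies
\begin{equation}\label{set}
\sum_{j\in\cJ}(w'h_j-\gamma_j)^2=O_p(a_1^2|\cJ|).
\end{equation}
If $m\le sp^{\delta_1/2}/\sqrt\ell$, the minimum in the lemma is $ma_1^2$, and (\ref{set}) completes the proof.

Otherwise, (\ref{Qb}) shows that $\wh\cJ$ is contained in the $\mathcal H$-measurable set
\[
\cJ=\{j:\ j\text{ is irregular, or }k_j+\beta_j>c\,\omega a_1\}.
\]
By (\ref{bud}), $|\cJ|\le Cs\ell^8+Cs\sqrt p/(\omega a_1)$. The second term dominates, since $\sqrt p/a_1=p^{\delta_1/2}$. Thus the indices in $\wh\cJ$ contribute $O_p(sa_1\sqrt{p/\ell})$.

\emph{Step 2: indices outside $\wh\cJ$.} By (\ref{lin}), the interval in (\ref{gam}) contains $\gamma_j$. Hence
\[
|\wt\gamma_j-\gamma_j|\le\min\{2a_1\ell,\ |\soft_{a_1/\ell}(A_j)-\gamma_j|\}.
\]
The irregular indices contribute at most $Csa_1^2\ell^{10}=o(sa_1\sqrt{p/\ell})$. For a regular $j\notin\wh\cJ$ we have $Q_j\le\omega a_1$, and (\ref{Ab}) becomes
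\[
|A_j-\gamma_j|\le2(a_1k_j/\omega)^{1/2}+C\beta_j+a_1/\ell .
\]
Soft thresholding is $1$-Lipschitz, and
\begin{equation}\label{soft}
|\soft_\nu(x+e)-x|\le\min(|x|,2\nu)\qquad\text{whenever }|e|\le\nu .
\end{equation}
Using $\min(x,y)^2\le xy$ for $x,y\ge0$, we obtain
\[
(\wt\gamma_j-\gamma_j)^2\le Ca_1\big(k_j/\omega+\ell\beta_j+|\gamma_j|/\ell\big).
\]
By (\ref{bud}), each of the three terms sums to at most $Csa_1\sqrt{p/\ell}$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t2}.} With $\Gamma=\sqrt n\,\Delta'W$,
\[
\wh\chi_t-\chi_t=(\wh H\Lambda-[L_1,0])g_t+\wh HL_{22}\ve_{2t}+n^{-1/2}\wh V(\Gamma-\wh\Gamma)'z_t .
\]
We sum the squared norm of each term over $t\le T$. The first sum is $O_p(p)$ by Lemma \ref{l4}. The second is $O_p(p)$ by (G3), because $\wh H$ has bounded norm and rank at most $q$, and $T\le p$. By (\ref{re}), the third is at most a constant times the sum, over the $q$ columns of $W$, of
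\[
\|\wh\gamma-\gamma\|^2+\ell\|\wh\gamma-\gamma\|_1^2/T .
\]
Here the second term is at most $4s^2\ell^3p/T\le4\ell a_1^2\le p$. Lemma \ref{l6} now gives
\[
pT\,\cL(\wh\chi)=O_p\big(p+\min\{ma_1^2,\ sa_1\sqrt{p/\ell}\}\big)=O_p(pT\psi).
\]
Theorem \ref{t1} supplies the matching lower bound.

For the simpler estimator in Remark 2(iii), (\ref{lin}), (\ref{soft}) and (\ref{bud}) give $\|\wt\gamma-\gamma\|^2\le2a_1\ell\|\gamma\|_1\le Csa_1\sqrt p\,\ell^{3/2}$. This bound replaces Lemma \ref{l6} in the argument above. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t3}.} We construct two models on one probability space. The first is the reference model in the proof of Theorem \ref{t1}, with every row of $B$ having its first $s$ entries equal to $\sqrt{\ell/T}$ and the others zero. Then $Bz_t=\beta\zeta_t\one$, where $\beta^2=s\ell/T$ and the $\zeta_t=s^{-1/2}\sum_{j\le s}z_{jt}$ are independent standard normal variables.

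The second model has the same responses, an independent copy of the regressors, and $B=0$. Its first factor is $(\rho f_{1t}+\beta\zeta_t)/(\rho^2+\beta^2)^{1/2}$, with loading vector $(\rho^2+\beta^2)^{1/2}\one$. Assumption \ref{a4} gives $\beta/\rho\to0$, so both models belong to $\cP$.

In both models, (G1) shows that the sample cross-moment of any response and any regressor is at most $C\sqrt{\ell/T}$ in absolute value. If $C_1>2C$, every Lasso solution is zero and no variable is selected. With probability tending to one, the residuals in both models are then the same series $y_t$, and the estimator takes the same value.

The two common components differ by $\beta\zeta_t\one$. By the triangle inequality, at least one of the two losses is at least $\beta^2\sum_t\zeta_t^2/(4T)$, which exceeds $\beta^2/5$ with probability tending to one. The two probabilities of a loss of at least $\beta^2/5$ therefore sum to at least $1-o(1)$. $\Box$

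\begin{thebibliography}{99}

\bibitem[Bai(2003)]{bai2003}
Bai, J. (2003). Inferential theory for factor models of large dimensions. {\em Econometrica}, {\bf 71}, 135--171.

\bibitem[Bai and Ng(2023)]{baing2023}
Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. {\em Journal of Econometrics}, {\bf 235}, 1893--1916.

\bibitem[Bing et~al.(2022)]{bing2022}
Bing, X., Ning, Y. and Xu, Y. (2022). Adaptive estimation in multivariate response regression with hidden variables. {\em The Annals of Statistics}, {\bf 50}, 640--672.

\bibitem[Box and Tiao(1977)]{boxtiao1977}
Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. {\em Biometrika}, {\bf 64}, 355--365.

\bibitem[Cai and Jin(2010)]{caijin2010}
Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. {\em The Annals of Statistics}, {\bf 38}, 100--145.

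\bibitem[Chang et~al.(2015)]{chang2015}
Chang, J., Guo, B. and Yao, Q. (2015). High dimensional stochastic regression with latent factors, endogeneity and nonlinearity. {\em Journal of Econometrics}, {\bf 189}, 297--312.

\bibitem[Efron(2004)]{efron2004}
Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. {\em Journal of the American Statistical Association}, {\bf 99}, 96--104.

\bibitem[Fan et~al.(2023)]{fan2023}
Fan, J., Masini, R. P. and Medeiros, M. C. (2023). Bridging factor and sparse models. {\em The Annals of Statistics}, {\bf 51}, 1692--1717.

\bibitem[Gao and Tsay(2022)]{gt2022}
Gao, Z. and Tsay, R. S. (2022). Modeling high-dimensional time series: a factor model with dynamically dependent factors and diverging eigenvalues. {\em Journal of the American Statistical Association}, {\bf 117}, 1398--1414.

\bibitem[Gao and Tsay(2024)]{gt2024}
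Gao, Z. and Tsay, R. S. (2024). Modeling high-dimensional dependent data in the presence of many explanatory variables and weak signals. arXiv:2412.04736.

\bibitem[Javanmard and Montanari(2014)]{jm2014}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\em Journal of Machine Learning Research}, {\bf 15}, 2869--2909.

\bibitem[Jin(2008)]{jin2008}
Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. {\em Journal of the Royal Statistical Society, Series B}, {\bf 70}, 461--493.

\bibitem[Jin and Cai(2007)]{jincai2007}
Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. {\em Journal of the American Statistical Association}, {\bf 102}, 495--506.

\bibitem[Kotekal and Gao(2023)]{kg2023}
Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

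\bibitem[Kotekal and Gao(2024)]{kg2024}
Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

\bibitem[Lam et~al.(2011)]{lam2011}
Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. {\em Biometrika}, {\bf 98}, 901--918.

\bibitem[Loh and Wainwright(2012)]{loh2012}
Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. {\em The Annals of Statistics}, {\bf 40}, 1637--1664.

\bibitem[Rudelson and Vershynin(2013)]{rv2013}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\em Electronic Communications in Probability}, {\bf 18}, no.~82.

\bibitem[Wainwright(2019)]{wain2019}
Wainwright, M. J. (2019). {\em High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

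\bibitem[Wang et~al.(2017)]{wang2017}
Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. {\em The Annals of Statistics}, {\bf 45}, 1863--1894.

\bibitem[Wouters and Diks(2026)]{wouters2026}
Wouters, B. and Diks, C. (2026). Model-agnostic noise reduction for high-dimensional time series data. arXiv:2609.27614.

\bibitem[Zhang and Zhang(2014)]{zhang2014}
Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\em Journal of the Royal Statistical Society, Series B}, {\bf 76}, 217--242.

\end{thebibliography}
\end{document}
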